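# A Short Proof of the Risk Expansion for Interpolated Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest neighbor rule with singular weights fits its training data exactly and can still predict better than ordinary $k$NN. Xing, Song and Cheng (2019) explained this by finding the leading constants of its mean squared error and classification regret. We give a short, self-contained proof of their theorem. One pointwise limit law and one moment bound yield both expansions by dominated convergence, with no Berry–Esseen estimate or tube formula. The proof extends the range of the weight exponent from $\gamma<d/3$ to $\gamma<d/2$ and needs only $k\to\infty$ and $k/n\to0$. We also make two corrections to the printed remainder, for the edge of the support and for a vanishing bias coefficient, and show by example that both are necessary.

## 1 Introduction

Fitting noisy labels exactly was long regarded as incompatible with good prediction. Nearest neighbor methods give one of the simplest counterexamples. Belkin, Hsu and Mitra (2018) weighted the $k$ nearest neighbors of a point in $\mathbb R^d$ by their distance to the power $-\gamma$, and proved that this interpolating estimator attains the minimax regression rate. Xing, Song and Cheng (2019), cited below as XSC, went from rates to constants. Their Theorem 1 splits both the mean squared error and the regret into a variance term and a squared bias term, and implies that a small positive $\gamma$ improves on $k$NN.

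The proof in XSC, and in its journal version (Xing et al., 2022), follows the method of Samworth (2012). It approximates the misclassification probability by a normal probability, with an explicit error, throughout a shrinking tube around the decision boundary. It then integrates each error term.

In this work we show that no rate of normal approximation is needed. Suppose the conditional probability of label 1 is $1/2+t$ and is estimated with error $e$. The excess loss is

$$\ell(t,e)=2|t|\,\mathbf 1\{\text{exactly one of } t,\ t+e \text{ is positive}\},\qquad\text{and}\qquad \int_{\mathbb R}\ell(t,e)\,dt=e^2. \tag{1}$$

Integrating across the decision boundary thus turns classification loss into squared error. If the rescaled error has a bounded moment of some order $p>2$, then Markov's inequality bounds the expected loss by $C|t|\min(1,|t|^{-p})$, which is integrable. Convergence in distribution is therefore enough. The same two facts give the regression result at once.

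The statement in XSC needs two corrections. Test points near the edge of the support can add a term of order $(k/n)^{3/d}$, and the remainder must be additive when the bias coefficient vanishes. We prove the corrected statement for the whole original range of $k$ and $\gamma$, with the same leading terms.

## 2 The Interpolated Nearest Neighbor Rule

The training data are $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Let $X$ have density $f$ and support $\mathcal X$, and write $\eta(x)=\mathbb E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$.

For a test point $x$, let $\rho=R_{k+1}$ be the distance to its $(k+1)$th nearest neighbor. List the $k$ nearest pairs in random order as $(X_1,Y_1),\dots,(X_k,Y_k)$, and put

$$R_i=\|X_i-x\|,\qquad w_i=(R_i/\rho)^{-\gamma},\qquad W_i=\frac{w_i}{\sum_{j\le k}w_j},\qquad \widehat\eta(x)=\sum_{i\le k}W_iY_i .$$

The estimation error is $e(x)=\widehat\eta(x)-\eta(x)$. We write $\mathbb E_x$ to stress that the test point is fixed. In classification $Y\in\{0,1\}$, and we compare $\widehat g=\mathbf 1\{\widehat\eta>1/2\}$ with the Bayes rule $g=\mathbf 1\{\eta>1/2\}$.

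As in Samworth (2012), risk is measured on a compact test region $K\subseteq\mathcal X$:

$$\mathrm{MSE}(k,n,\gamma)=\int_K\mathbb E\,e(x)^2f(x)\,dx,$$

$$\mathrm{Regret}(k,n,\gamma)=P(\widehat g(X)\ne Y,\,X\in K)-P(g(X)\ne Y,\,X\in K).$$

The choice $K=\mathcal X$ gives the definitions of XSC.

## 3 Exact Constants for the Risk

### 3.1 Model Assumptions

Let $\mathcal S=\{x\in K:\eta(x)=1/2\}$. Put $\mathcal A=K$ for regression and $\mathcal A=\mathcal S$ for classification.

- **A.1** $\mathcal X$ is compact and $f$ is bounded.
- **A.2** $\eta$ and $\sigma^2$ are continuous on $\mathcal X$.
- **A.3** $0\le\gamma\le\gamma_0$ for a constant $\gamma_0\in(0,d/2)$. The exponent $\gamma$ may depend on $n$.
- **A.4** For some open $O\supseteq\mathcal A$, the restrictions of $f$ and $\eta$ to $O\cap\mathcal X$ extend to a positive $C^1$ function and a $C^2$ function on $O$, respectively. Near each point of $\mathcal A\cap\partial\mathcal X$, the set $\mathcal X$ is, after a rotation, the region above a Lipschitz graph.
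- **A.5** For classification, $\mathcal S$ is nonempty and $\nabla\eta\ne0$ on $\mathcal S$. At each point of $\mathcal S\cap\partial\mathcal X$, the graph in A.4 is $C^1$ and the restriction of $\eta$ to it has nonzero gradient. Also $\mathrm{Vol}^{d-1}(\mathcal S\cap\partial K)=0$, which follows from the preceding conditions when $K=\mathcal X$.

These conditions ask for one derivative fewer than XSC on each of $f$, $\eta$ and $\sigma^2$. Positivity of $f$ on $\mathcal A$ and regularity of the boundary are implicit in XSC, which divides by $f$ and differentiates along $\partial\mathcal X$. The journal version imposes both on the whole support.

### 3.2 Main Theorem

Let $v_d$ be the volume of the unit ball $B$, and define

$$h=(k/n)^{1/d},\qquad \delta^2=\frac1k+h^4,\qquad V_\gamma=\frac{(d-\gamma)^2}{d(d-2\gamma)},\qquad T_\gamma=\frac{d-\gamma}{d+2-\gamma},$$

$$\lambda(x)=(v_df(x))^{-1/d},\qquad a(x)=\frac1d\left(\frac{\nabla\eta(x)\cdot\nabla f(x)}{f(x)}+\frac12\operatorname{tr}\nabla^2\eta(x)\right).$$

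To leading order, both risks are integrals of the same function,

$$M_n(x)=\frac{V_\gamma\,\sigma^2(x)}{k}+T_\gamma^2\,a(x)^2\lambda(x)^4h^4 .$$

**Theorem 1.** *Let $k\to\infty$ and $k/n\to0$. Assume A.1–A.4, and also A.5 for classification. Then*

$$\mathrm{MSE}(k,n,\gamma)=\int_KM_nf\,dx+\mathrm{Rem},\qquad \mathrm{Regret}(k,n,\gamma)=\int_{\mathcal S}M_n\frac{f}{\|\nabla\eta\|}\,d\mathrm{Vol}^{d-1}+\mathrm{Rem}. \tag{2}$$

*Here $\mathrm{Rem}=o(\delta^2)$ if $\mathcal A\cap\partial\mathcal X=\emptyset$, and $\mathrm{Rem}=o(\delta^2)+O(h^3)$ in general. With remainders of the same size, the expansions also hold in the form given by XSC:*

$$\mathrm{MSE}(k,n,\gamma)=\int_K\Big\{k\,\sigma^2(x)\,\mathbb E_xW_1^2+k^2a(x)^2\big(\mathbb E_xR_1^2W_1\big)^2\Big\}f(x)\,dx+\mathrm{Rem}, \tag{3}$$

$$\mathrm{Regret}(k,n,\gamma)=\frac{B_1}{4k}\,\mathbb E\,s^2_{k,n,\gamma}(X)+\int_{\mathcal S}\frac{f}{\|\nabla\eta\|}\,a^2\,t^2_{k,n,\gamma}\,d\mathrm{Vol}^{d-1}+\mathrm{Rem}, \tag{4}$$

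*where*

$$B_1=\int_{\mathcal S}\frac f{\|\nabla\eta\|}\,d\mathrm{Vol}^{d-1},\qquad s^2_{k,n,\gamma}(x)=\frac{\mathbb E_xw_1^2}{(\mathbb E_xw_1)^2},\qquad t_{k,n,\gamma}(x)=\frac{\mathbb E_xR_1^2w_1}{\mathbb E_xw_1}.$$

The theorem holds along every admissible sequence $k$. It is therefore uniform over the range $n^\beta\le k\le n^{1-4\beta/d}$ used in XSC. Minimizing over $k$ recovers their performance ratio, for a wider range of $\gamma$.

**Corollary 2.** *In Theorem 1, fix $\gamma<d/2$. Suppose that $\mathcal A\cap\partial\mathcal X=\emptyset$ and that both summands of $M_n$ have positive integrals in (2). Minimize over $n^\beta\le k\le n^{1-4\beta/d}$, where $0<\beta<4/(d+4)<1-4\beta/d$. Then, for either risk,*

$$\frac{\min_k\mathrm{Risk}(k,n,\gamma)}{\min_k\mathrm{Risk}(k,n,0)}\to\left(1+\frac{\gamma^2}{d(d-2\gamma)}\right)^{\frac4{d+4}}\left(\frac{(d-\gamma)^2(d+2)^2}{(d+2-\gamma)^2d^2}\right)^{\frac d{d+4}}.$$

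The proofs are in Appendices A–C.

**Remark 1.** XSC state (3) and (4) with a relative error $o(1)$ and no edge term. Our remainder is $o(\delta^2)$ whenever $\mathcal A$ avoids $\partial\mathcal X$ or $k=o(n^{3/(d+3)})$. It is then a relative error $o(1)$ if the variance and bias integrals are both positive. Without these qualifications the printed statement is false. Appendix D shows that both risks can be of order $h^3$ as soon as $k/n^{3/(d+3)}\to\infty$, and that the relative form can fail when $a=0$ on $\mathcal S$.

**Remark 2.** The bound $\gamma<d/2$ cannot be relaxed in (4), because $\mathbb E_xw_1^2=\infty$ when $\gamma\ge d/2$ and $f$ is continuous and positive at $x$.

### 3.3 Connection with Earlier Proofs

Several ingredients are borrowed. Conditioning on $R_{k+1}$ to make the neighbors independent is used by Chaudhuri and Dasgupta (2014), Belkin et al. (2018) and XSC. The bound $w_i\ge1$ on the denominator and the Taylor expansion of the bias also appear in XSC. Pointwise asymptotic normality of weighted nearest neighbor regression goes back to Mack (1981).

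Regret expansions as integrals over the decision boundary were obtained by Hall, Park and Samworth (2008), Samworth (2012) and Cannings, Berrett and Samworth (2020). Identity (1) is the deterministic form of an integral formula in Sun, Qiao and Cheng (2016, Lemma S.1). For unweighted regression the $h^3$ edge effect is known (Györfi et al., 2002; Ayano, 2011). The covering argument in Proposition 4 is of a standard kind; see Györfi et al. (2002, Chapter 6).

The simplification lies in the passage from a single test point to the integrated risk. XSC apply the non-uniform Berry–Esseen theorem inside the tube, outside it, and again to the random denominator. They control five remainder terms, partly by reference to Samworth (2012) and Cannings et al. (2020). Here a moment bound supplies the domination, and Slutsky's lemma handles the denominator. There is no tube width to tune. No third moment is needed either, which removes the restriction $\gamma<d/3$.

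## 4 Conclusion

The two expansions come from one local fact: the rescaled error has a limit law and a bounded moment of order above two. Regression integrates the second moment of that law over the test region. Classification, through (1), integrates it over the decision boundary. This is why interpolation changes both optimal risks by the same factor when the edge of the support plays no role.

## References

- Ayano, T. (2011). Rates of convergence for nearest neighbor estimators with the smoother regression function. arXiv:1102.5633.
- Belkin, M., Hsu, D. and Mitra, P. (2018). Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. *NeurIPS*.
- Cannings, T., Berrett, T. and Samworth, R. (2020). Local nearest neighbour classification with applications to semi-supervised learning. *Ann. Statist.* 48, 1789–1814.
- Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. *NeurIPS*.
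- Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Hall, P., Park, B. and Samworth, R. (2008). Choice of neighbor order in nearest-neighbor classification. *Ann. Statist.* 36, 2135–2152.
- Mack, Y. P. (1981). Local properties of $k$-NN regression estimates. *SIAM J. Algebraic Discrete Methods* 2, 311–323.
- Marcinkiewicz, J. and Zygmund, A. (1937). Sur les fonctions indépendantes. *Fund. Math.* 29, 60–90.
- Samworth, R. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.* 40, 2733–2763.
- Sun, W., Qiao, X. and Cheng, G. (2016). Stabilized nearest neighbor classifier and its statistical properties. *J. Amer. Statist. Assoc.* 111. arXiv:1405.6642.
- Xing, Y., Song, Q. and Cheng, G. (2019). Benefit of interpolation in nearest neighbor algorithms. arXiv:1909.11720.
- Xing, Y., Song, Q. and Cheng, G. (2022). Benefit of interpolation in nearest neighbor algorithms. *SIAM J. Math. Data Sci.* 4. arXiv:2202.11817.

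---

# Appendix

Section A studies the error at one test point. Section B integrates it to prove Theorem 1, and Section C deduces Corollary 2. Section D gives the examples promised in Remark 1 and is not used in the proofs.

## A Preliminary Propositions

Fix $p>2$ with $p\gamma_0<d$. Positive constants $c,C$ do not depend on $n,k,\gamma$ or $x$. We use two classical results about the mean $\bar Z$ of i.i.d. variables $Z_1,\dots,Z_k$, whose law may depend on $k$.

- *Marcinkiewicz–Zygmund inequality:* $\|\bar Z-\mathbb EZ_1\|_p\le C_pk^{-1/2}\|Z_1\|_p$.
- *Lyapunov's theorem:* if $\|Z_1\|_p$ is bounded and $\operatorname{Var}Z_1\to v\ge0$, then $\sqrt k(\bar Z-\mathbb EZ_1)\Rightarrow N(0,v)$.

It suffices to prove Theorem 1 along a further subsequence of any given subsequence. We may therefore assume that $\gamma$ converges, that $1/(\sqrt k\,\delta)\to\theta_1$ and that $h^2/\delta\to\theta_2$. In limiting expressions, $\gamma$ denotes its limit. Define

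$$G_x\sim N\big(\theta_2T_\gamma a(x)\lambda(x)^2,\ \theta_1^2V_\gamma\sigma^2(x)\big),\qquad\text{so that}\qquad M_n(x)/\delta^2\to\mathbb EG_x^2 \tag{5}$$

uniformly on $\mathcal A$.

Let $F_x(r)=P(\|X-x\|\le r)$ and $D(x)=\operatorname{dist}(x,\partial\mathcal X)$. By A.4 and compactness, $\mathcal A$ has a compact neighborhood $\mathcal N\subset O$, relative to $\mathcal X$, such that

$$F_x(r)\ge cr^d\quad(x\in\mathcal N,\ r\le\operatorname{diam}\mathcal X),\qquad \mathrm{Vol}\{x\in\mathcal N:D(x)\le r\}\le Cr\quad(r>0). \tag{6}$$

Indeed, a point above a Lipschitz graph is the apex of a cone of fixed size above the graph, and its distance to the graph is comparable to its height above it.

Since $F_x$ is continuous, $\xi=F_x(\rho)$ is the $(k+1)$th smallest of $n$ independent uniform variables. Its law does not depend on $x$, and for each integer $j\ge1$,

$$\mathbb E\xi^j=\prod_{i=1}^j\frac{k+i}{n+i}\sim h^{dj}. \tag{7}$$

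Given $\rho$, the $k$ nearest pairs are i.i.d., with the law of $(X,Y)$ conditioned on $\|X-x\|<\rho$. To see this, fix their indices and the $(k+1)$th neighbor. The conditioning event then constrains each remaining observation separately. Hence $U_i=(X_i-x)/\rho$ has conditional density

$$q(u)=\frac{\rho^df(x+\rho u)}{\xi}=\frac{f(x+\rho u)}{\int_Bf(x+\rho v)\,dv},\qquad u\in B. \tag{8}$$

Put $Z_i=w_i(Y_i-\eta(x))$, and let bars denote averages over $i\le k$. Since $w_i=\|U_i\|^{-\gamma}\ge1$,

$$e(x)=\bar Z/\bar w,\qquad \bar w\ge1. \tag{9}$$

All constants below come from the formula $\mathbb E\|U\|^\alpha=d/(d+\alpha)$, valid for $U$ uniform on $B$ and $\alpha>-d$.

**Proposition 3.** *Assume A.1–A.4 and that $Y$ is bounded. Put $b(x)=h^3/(h+D(x))^2$.*

*(i) For all $x\in\mathcal N$, $\ \|e(x)\|_p\le C(\delta+b(x))$.*

*(ii) If $x_n\in\mathcal N$ and $x_n\to x\notin\partial\mathcal X$, then $e(x_n)/\delta\Rightarrow G_x$.*

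*Proof. Step 1: the radius.* By (6), $\rho^d\le C\xi$. So by (7) every positive moment of $\rho/h$ is bounded, uniformly on $\mathcal N$. Taking $j=1,2$ in (7) gives $\xi/h^d\to1$ in probability. In the setting of (ii), $\xi/\rho^d=\int_Bf(x_n+\rho v)\,dv\to v_df(x)$ in probability. Therefore $\rho/h\to\lambda(x)$ in probability.

*Step 2: the fluctuation.* Let $m=\mathbb E(Z_1\mid\rho)$. By (6) and (8) we have $q\le C$, so $\mathbb E(w_1^p\mid\rho)\le C$. The Marcinkiewicz–Zygmund inequality, applied given $\rho$, yields

$$\|\bar Z-m\|_p+\|\bar w-\mathbb E(w_1\mid\rho)\|_p\le Ck^{-1/2}. \tag{10}$$

*Step 3: the bias.* We have

$$m=\int_B\|u\|^{-\gamma}\big(\eta(x+\rho u)-\eta(x)\big)q(u)\,du .$$

As $\eta$ is bounded on $\mathcal X$ and $C^1$ near $\mathcal N$, we always have $|m|\le C\rho$. If $\rho\le D(x)$ and $\rho\to0$, Taylor's theorem gives, uniformly in $x\in\mathcal N$ and $u\in B$,

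$$\big(\eta(x+\rho u)-\eta(x)\big)f(x+\rho u)=\rho f\,\nabla\eta\cdot u+\rho^2\Big\{(\nabla\eta\cdot u)(\nabla f\cdot u)+\tfrac12f\,u^\top\nabla^2\eta\,u\Big\}+o(\rho^2).$$

The functions on the right are evaluated at $x$. The first term is odd in $u$, and $\int_B\|u\|^{-\gamma}uu^\top du=v_dI/(d+2-\gamma)$. Dividing by $\int_Bf(x+\rho v)\,dv=v_df(x)+o(1)$, we get

$$m=\rho^2\left(\frac{d\,a(x)}{d+2-\gamma}+o(1)\right). \tag{11}$$

When $\rho$ is bounded away from zero, $|m|\le C\rho$ already gives $|m|\le C\rho^2$. So in all cases

$$|m|\le C\rho^2+C\rho\,\mathbf 1\{\rho>D(x)\}\le C\rho^2+C\frac{\rho(h+\rho)^2}{(h+D(x))^2}.$$

Step 1 now gives $\|m\|_p\le C(h^2+b(x))$. Together with (9) and (10), this proves (i).

*Step 4: the limit law.* First condition on $\rho=\rho_n$, for an arbitrary deterministic sequence with $\rho_n/h\to\lambda(x)$. Then $q\to1/v_d$ uniformly on $B$. Hence $\bar w\to d/(d-\gamma)$ in probability, by the conditional form of (10), and

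$$\mathbb E(Z_1^2\mid\rho)=\int_B\|u\|^{-2\gamma}\Big\{\sigma^2(x_n+\rho u)+\big(\eta(x_n+\rho u)-\eta(x_n)\big)^2\Big\}q(u)\,du\to\frac{d\,\sigma^2(x)}{d-2\gamma}.$$

By (11), $m\to0$ and $m/\delta\to\theta_2\lambda(x)^2d\,a(x)/(d+2-\gamma)$. Lyapunov's theorem and Slutsky's lemma give

$$\frac{e(x_n)}{\delta}=\frac1{\bar w}\left(\frac m\delta+\frac{\sqrt k(\bar Z-m)}{\sqrt k\,\delta}\right)\Rightarrow G_x .$$

This holds for every such sequence $\rho_n$, and $\rho/h\to\lambda(x)$ in probability. So for bounded continuous $\chi$, the variable $\mathbb E\{\chi(e(x_n)/\delta)\mid\rho\}$ tends to $\mathbb E\chi(G_x)$ in probability. Taking expectations proves (ii). ∎

In classification we must also discard test points far from $\mathcal S$, where $f$ is allowed to vanish.

**Proposition 4.** *Assume A.1–A.3 and that $Y$ is bounded. For an independent random test point $X$, we have $\mathbb Ew_1^p\le C$, and $P(|e(X)|\ge\varepsilon)=o(\delta^2)$ for each fixed $\varepsilon>0$.*

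*Proof.* Let $\kappa=p\gamma_0/d<1$ and $L=\rho^d/\xi$. Integrating the tail shows that a variable $Z\ge0$ with $P(Z>y)\le A/y$ for all $y>0$ satisfies $\mathbb EZ^\kappa\le A^\kappa/(1-\kappa)$. We use this twice.

First, (8) gives $q\le CL$, so $P(\|U_1\|^{-d}>y\mid X,\rho)\le CL/y$. Hence $\mathbb Ew_1^p\le C\,\mathbb EL^\kappa$.

Second, for $r\le\operatorname{diam}\mathcal X$, cover $\mathcal X$ by at most $Cr^{-d}$ cells of diameter at most $r$. If $F_x(r)\le v$, then $x$ lies in a cell of probability at most $v$. Thus $P(F_X(r)\le v)\le Cv/r^d$. The event $L>y$ means $\rho>r:=(y\xi)^{1/d}$, which forces $r\le\operatorname{diam}\mathcal X$ and $F_X(r)\le\xi$. Since $\xi$ is independent of $X$, we get $P(L>y)\le C/y$. So $\mathbb EL^\kappa\le C$, which proves the first claim.

For the second claim, write

$$|e(x)|\le\max_{i\le k}|\eta(X_i)-\eta(x)|+\Big|\frac1k\sum_{i\le k}w_i\big(Y_i-\eta(X_i)\big)\Big|.$$

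By uniform continuity, the first term is below $\varepsilon/2$ unless $\rho$ exceeds a constant $r_0>0$. That event forces $\xi\ge\min_{x\in\mathcal X}F_x(r_0)>0$, so by (7) its probability is $O(h^5)$. The second term reaches $\varepsilon/2$ with probability $O(k^{-p/2})$, by the conditional Marcinkiewicz–Zygmund inequality, the first claim and Markov's inequality. Both bounds are $o(\delta^2)$. ∎

## B Proof of Theorem 1

Define the edge layer $\Lambda=\{x\in\mathcal N:b(x)>\delta\}$. Since $\delta\ge h^2$, it lies within distance $\sqrt h$ of $\partial\mathcal X$. By Proposition 3(i), when $Y$ is bounded,

$$\|e(x)\|_p\le C\delta\ \text{ on }\mathcal N\setminus\Lambda,\qquad \|e(x)\|_p\le Cb(x)\ \text{ on }\Lambda. \tag{12}$$

If $\mathcal A\cap\partial\mathcal X=\emptyset$, choose $\mathcal N$ disjoint from $\partial\mathcal X$. Then $\Lambda$ is empty for large $n$. To prove (2), it therefore suffices to show that $K\setminus\Lambda$ contributes the leading term plus $o(\delta^2)$, and that $K\cap\Lambda$ contributes $O(h^3)+o(\delta^2)$.

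### B.1 Regression

The estimator is linear in the responses, so the MSE depends on their conditional law only through $\eta$ and $\sigma^2$. We may thus replace $Y$ by $\eta(X)\pm\sigma(X)$, with an independent fair sign. This makes $Y$ bounded.

Each $x\in K\setminus\partial\mathcal X$ is eventually outside $\Lambda$. Proposition 3(ii) and (12) then give $\mathbb Ee(x)^2/\delta^2\to\mathbb EG_x^2$, because $p>2$. By (6), $K\cap\partial\mathcal X$ is a null set. Bounded convergence gives

$$\delta^{-2}\int_{K\setminus\Lambda}\mathbb Ee(x)^2f(x)\,dx\to\int_K\mathbb EG_x^2\,f(x)\,dx .$$

By (12), Fubini's theorem and (6), the edge layer contributes at most

$$C\int_{\mathcal N}b(x)^2\,dx=C\int_0^\infty\frac{4h^6}{(h+r)^5}\,\mathrm{Vol}\{x\in\mathcal N:D(x)\le r\}\,dr=O(h^3).$$

In view of (5), this proves the first expansion in (2).

### B.2 Classification

Disagreeing with the Bayes rule at $x$ costs $|2\eta(x)-1|$, so

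$$\mathrm{Regret}=\int_K\mathbb E\,\ell\big(\eta(x)-\tfrac12,e(x)\big)f(x)\,dx .$$

The loss $\ell(t,e)$ vanishes unless $|e|\ge|t|$. Thus, if $\|Z\|_p\le A$, Markov's inequality gives

$$\mathbb E\,\ell(t,Z)\le\Psi_A(t):=2|t|\min\{1,(A/|t|)^p\},\qquad\int_{\mathbb R}\Psi_A(t)\,dt=CA^2. \tag{13}$$

*Step 1: use $\eta$ as a coordinate.* By the inverse function theorem, each point of $\mathcal S$ has a $C^1$ chart $x=\varphi(z,t)$, with $z\in\mathbb R^{d-1}$, in which $\eta=1/2+t$. Take the chart small enough to lie in $O$ and to meet $\mathcal X$ only inside $\mathcal N$. At a point outside $\partial\mathcal X$, keep its closure away from $\partial\mathcal X$. At a point of $\partial\mathcal X$, A.5 lets us choose $z_1$ to be the height above the boundary graph. Then $D(x)\ge c|z_1|$ after shrinking the chart.

Cover $\mathcal S$ by finitely many charts. Choose continuous functions $\psi_j\ge0$, compactly supported in them, whose sum is at most 1 and equals 1 near $\mathcal S$. On the part of $K$ where the sum is below 1, we have $|\eta-1/2|\ge\varepsilon$ for some $\varepsilon>0$. By Proposition 4, the part of the regret weighted by $1-\sum_j\psi_j$ is $o(\delta^2)$.

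It remains to treat the part weighted by one $\psi=\psi_j$. Using the extension of $f$ from A.4, put

$$H(z,t)=(\psi f)(\varphi(z,t))\,|\det\varphi'(z,t)|,$$

and set $H=0$ outside the chart. This function is continuous and compactly supported.

*Step 2: rescale and pass to the limit.* Substitute $t=\delta y$ and write $x_n=\varphi(z,\delta y)$. Since $\ell(\delta y,e)=\delta\,\ell(y,e/\delta)$, the contribution of $K\setminus\Lambda$, divided by $\delta^2$, equals

$$\iint\mathbb E\,\ell\big(y,e(x_n)/\delta\big)\,\mathbf 1_{K\setminus\Lambda}(x_n)\,H(z,\delta y)\,dy\,dz .$$

By (12) and (13), the integrand is at most $C\Psi_C(y)$, and $z$ ranges over a bounded set.

For almost every $z$, the point $x=\varphi(z,0)$ is not on $\partial K$, by A.5. For such $z$ the indicator tends to $\mathbf 1_K(x)$. If also $x\in K$, then $x\notin\partial\mathcal X$, and Proposition 3(ii) gives $\mathbb E\ell(y,e(x_n)/\delta)\to\mathbb E\ell(y,G_x)$ unless $-y$ is an atom of $G_x$. This excludes at most one $y$. By dominated convergence and (1), the integral tends to

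$$\int\mathbb EG_{\varphi(z,0)}^2\,\mathbf 1_K(\varphi(z,0))\,H(z,0)\,dz=\int_{\mathcal S}\mathbb EG_x^2\,\frac{\psi(x)f(x)}{\|\nabla\eta(x)\|}\,d\mathrm{Vol}^{d-1}(x).$$

For the last equality, note that $\nabla\eta\cdot\partial_t\varphi=1$. The component of $\partial_t\varphi$ normal to $\mathcal S$ therefore has length $1/\|\nabla\eta\|$.

*Step 3: the edge layer.* For large $n$, only charts centered on $\partial\mathcal X$ meet $\Lambda$. On $\Lambda$ in such a chart, (12) gives $\|e\|_p\le A(z):=Ch^3/(h+|z_1|)^2$. Integrating first in $t$ and using (13), the contribution is at most $C\int A(z)^2dz$ over a bounded set of $z$. This is $O(h^3)$.

Summing over $j$ and using (5) proves the second expansion in (2).

### B.3 The Forms (3) and (4)

Fix a Lebesgue point $x$ of $f$ with $f(x)>0$. Then $F_x(r)\sim v_df(x)r^d$ as $r\to0$. So Steps 1 and 2 of Proposition 3 apply at $x$, with constants depending on $x$. Moreover, $q$ is bounded and tends to $1/v_d$ in $L^1(B)$ as $\rho\to0$. Hence

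$$(U_1,\ \rho/h,\ \bar w)\Rightarrow\big(U,\ \lambda(x),\ d/(d-\gamma)\big),$$

with $U$ uniform on $B$. The variables $w_1^2$ and $(\rho/h)^2w_1$ are bounded in $L^{p/2}$, and $\bar w\ge1$. We may therefore take expectations:

$$k^2\,\mathbb E_xW_1^2=\mathbb E_x\frac{w_1^2}{\bar w^2}\to V_\gamma,\qquad \frac{k\,\mathbb E_xR_1^2W_1}{h^2}=\mathbb E_x\frac{(\rho/h)^2\|U_1\|^2w_1}{\bar w}\to T_\gamma\lambda(x)^2 .$$

In the same way, $s^2_{k,n,\gamma}(x)\to V_\gamma$ and $t_{k,n,\gamma}(x)/h^2\to T_\gamma\lambda(x)^2$.

These limits hold for almost every test point and at every point of $\mathcal A\setminus\partial\mathcal X$. All four quantities are uniformly bounded on $\mathcal N$, by the same Steps 1 and 2. In classification, $s^2_{k,n,\gamma}(X)\le\mathbb E(w_1^2\mid X)$ is also bounded in $L^{p/2}$, by Proposition 4. So the limits may be integrated. Since $\sigma^2=1/4$ on $\mathcal S$, the leading terms of (3) and (4) differ from those of (2) by $o(\delta^2)$. This completes the proof of Theorem 1. ∎

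## C Proof of Corollary 2

By (2), uniformly over the given range of $k$, either risk equals

$$(1+o(1))\left\{A_1V_\gamma/k+A_2T_\gamma^2(k/n)^{4/d}\right\},$$

where $A_1,A_2>0$ do not depend on $\gamma$. The expression in braces is minimized at a constant multiple of $n^{4/(d+4)}$. This point eventually lies in the range, and rounding it changes the value by a factor $1+o(1)$. The minimum is $c_d(A_1V_\gamma)^{4/(d+4)}(A_2T_\gamma^2)^{d/(d+4)}n^{-4/(d+4)}$, with $c_d$ depending only on $d$. Divide by its value at $\gamma=0$, using $V_\gamma=1+\gamma^2/(d(d-2\gamma))$ and $T_0=d/(d+2)$. ∎

## D Both Corrections Are Necessary

In both examples, $Y$ is binary, $X$ is uniform on a convex body $\mathcal X$, and $K=\mathcal X$. By (7) and (10), with probability tending to one uniformly in $x$, we have $c_1h\le\rho\le1/2$ and $\bar w\le C$, for a constant $c_1>0$. Suppose that $m\ge c\alpha_n$ on this event, where $\alpha_n>0$ and $k\alpha_n^2\to\infty$. Then (9) and (10) show that $e(x)\ge c'\alpha_n$ with probability tending to one, again uniformly.

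**Example 1 (the edge term).** Let $d\ge2$, and let $\mathcal X$ be a smooth convex body that coincides with $\{x_1\ge0\}$ inside the unit ball. Put $\eta(x)=1/2+\varepsilon(x_1+x_2)$ for a small $\varepsilon>0$. The hyperplane $\{\eta=1/2\}$ meets the interior of $\mathcal X$, so it is nowhere tangent to $\partial\mathcal X$. Our assumptions hold, and so do the distributional assumptions of XSC.

Let $kh^3\to\infty$, that is, $k/n^{3/(d+3)}\to\infty$. Consider points with $\|x\|\le1/2$ and $0\le x_1\le c_1h/2$. On the event above, $U_1$ is conditionally uniform on $B\cap\{u_1\ge-x_1/\rho\}$. In the integral defining $m$, the $u_2$ term cancels by symmetry, and the $u_1$ term cancels on $\{|u_1|\le x_1/\rho\}$. The remaining region has $u_1>0$ and contains the cap $\{u_1>1/2\}$. Thus $m\ge ch$, and $e(x)\ge c'h$ with probability tending to one.

These points have volume at least $ch$, so $\mathrm{MSE}\ge ch^3$. Those among them with $-c'h<\eta-1/2<-c'h/2$ have volume at least $ch^2$. They are misclassified with probability tending to one, at a cost of at least $c'h$. So $\mathrm{Regret}\ge ch^3$ as well. The leading terms in (3) and (4) are $O(\delta^2)=o(h^3)$, so the edge term cannot be omitted.

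**Example 2 (vanishing bias coefficient).** Let $\mathcal X=[-1,1]$ and $\eta(x)=1/2+x/4+x^4/8$. Then $\mathcal S=\{0\}$ and $a(0)=0$, so the leading terms in (4) are $O(1/k)$. For $|x|\le1/2$ and $\rho\le1/2$, odd powers of $u$ cancel and $m\ge\rho^4/40$. If $kh^8\to\infty$, it follows that $e(x)\ge c'h^4$ with probability tending to one. Integrating over $\{-c'h^4<\eta-1/2<0\}$ gives $\mathrm{Regret}\ge ch^8$, which is of larger order than $1/k$. The additive remainder in Theorem 1 therefore cannot in general be replaced by a relative one.
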